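\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage{algorithmic,algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\a{{\mathbf{a}}} \def\b{{\mathbf{b}}} \def\c{{\mathbf{c}}}
\def\e{{\mathbf{e}}} \def\g{{\mathbf{g}}} \def\u{{\mathbf{u}}}
\def\w{{\mathbf{w}}} \def\x{{\mathbf{x}}} \def\y{{\mathbf{y}}}
\def\z{{\mathbf{z}}} \def\A{{\mathbf{A}}} \def\B{{\mathbf{B}}}
\def\G{{\mathbf{G}}} \def\I{{\mathbf{I}}} \def\M{{\mathbf{M}}}
\def\V{{\mathbf{V}}} \def\W{{\mathbf{W}}}
\newcommand{\lam}{{\boldsymbol{\lambda}}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\reals}{\mathbb{R}}
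\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Price of Not Storing the Decomposition:\\ Lower Bounds for Conditional Gradient Methods on Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garber recently showed that a $\beta$-smooth convex function with $\alpha$-quadratic growth can be minimized over a normalized standard-form polytope of diameter $D$ with $O((d^*+1)(\beta D^2/\alpha)\log(\beta D^2/\epsilon))$ linear optimization calls, where $d^*$ is the dimension of the optimal face. His methods store only a constant number of vectors. We show how far this bound can be improved.

Our main result concerns a class of 2-level simplices in $\reals^n$ with $d^*\leq d$, $n\geq2(d+1)$, $\alpha=1$, $\beta=2$ and $D^2\leq6$. Let $d$ be large and let $\epsilon\leq c_0/d^2$ for a universal constant $c_0$. For randomized algorithms with $sn\log_2(1/\epsilon)$ bits of memory (room for $s$ vectors, with $s$ at least a universal constant), the optimal number of linear optimization calls on this class is
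\[
\Theta\left(d\left(1+\min\left\{\log\frac1\epsilon,\ \frac ds\right\}\right)\right).
\]
The lower bound allows arbitrary face-constrained queries and $2^n$ free gradient evaluations or exact line-searches. Thus, on this class and for $\epsilon\geq2^{-d}$, no algorithm that stores $O(1)$ vectors improves Garber's bound by more than a constant factor, while storing $O(d)$ vectors removes the logarithm.

We also prove that if $D\geq2$, $\beta D^2/\alpha\geq512$ and $\epsilon\leq\alpha/(32(d^*+1))$, then in a suitable dimension every randomized algorithm needs $\Omega((d^*+1)\beta D^2/\alpha)$ calls, even with unlimited memory and a known quadratic objective.
\end{abstract}

\section{Introduction}
We study how many linear optimization steps are needed to solve
\begin{align}\label{eq:prob}
\min_{\x\in\mP}f(\x),\qquad
\mP=\{\x\in\reals^n~|~\A\x=\b,\ \x(i)\geq0~\forall i\in\mI\},
\end{align}
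where $\mI\subseteq[n]$ and $\mP$ is a polytope. We follow the conventions of Garber \cite{garber26}. The smallest positive value that a vertex takes on a coordinate in $\mI$ is one, and $\mP$ is \textit{2-level} if vertices take only the values $0$ and $1$ on these coordinates. Norms are Euclidean for vectors and spectral for matrices, and $D$ bounds the diameter of $\mP$. The function $f$ is $\beta$-smooth and $\alpha$-strongly convex on $\reals^n$. It therefore has a unique minimizer $\x^*$ over $\mP$, and it satisfies the quadratic growth condition assumed in \cite{garber26}:
\begin{align}\label{eq:qg}
\forall\x\in\mP:\qquad\|\x-\x^*\|^2\leq\frac2\alpha\left(f(\x)-f(\x^*)\right).
\end{align}
The dimension of the smallest face containing $\x^*$ is $d^*$.

Conditional gradient methods with away steps \cite{guelat} converge linearly on this problem \cite{garberhazan,lacoste}. The variants analyzed in \cite{garberhazan,lacoste} store the iterate as a convex combination of vertices, and this list can be far larger than the iterate. Garber and Meshi \cite{garbermeshi} introduced decomposition-invariant methods, which replace the list by linear optimization over faces, and Bashiri and Zhang \cite{bashiri} extended them to general polytopes. Garber \cite{garber26} then gave a method of this kind that works on every polytope of the form \eqref{eq:prob}, keeps $O(1)$ vectors, and reaches error $\epsilon$ with
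\begin{align}\label{eq:garber}
O\left(\frac{(d^*+1)\beta D^2}{\alpha}\log\frac{\beta D^2}{\epsilon}\right)
\end{align}
linear optimization calls (we display the bound for $\epsilon\leq\beta D^2/2$).

Known lower bounds are far from \eqref{eq:garber}. Jaggi \cite{jaggi} and Lan \cite{lan} minimize a quadratic over a simplex and count the vertices needed to represent the solution. In the present parameters this gives $\Omega(d^*)$, however small $\epsilon$ is. The bounds of Grimmer and Liu \cite{grimmer} and Pokutta \cite{pokutta} concern strongly convex sets. This leaves two questions:
\begin{enumerate}
\item Does discarding the decomposition cost oracle calls? On a $d$-dimensional simplex of the form \eqref{eq:prob}, a method with enough memory can collect the $d+1$ vertices and never call the oracle again, whereas \eqref{eq:garber} is at least of order $d^*\log(1/\epsilon)$.
\item Is the factor $(d^*+1)\beta D^2/\alpha$ necessary, or can it be reduced, for instance by acceleration?
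\end{enumerate}

We answer both. Write $L=\log_2(1/\epsilon)$. The first two results below concern a class $\mC(d,n)$ of 2-level instances with $d^*\leq d$, $\alpha=1$, $\beta=2$ and $D^2\leq6$, defined in Section \ref{sec:prelim}. They hold in the range
\begin{align}\label{eq:range}
d\geq2000,\qquad n\geq2(d+1),\qquad0<\epsilon\leq c_0/d^2,
\end{align}
where $c_0\in(0,1)$ is a universal constant that we do not optimize.
\begin{enumerate}
\item Every randomized algorithm with $snL$ bits of memory, $s\geq1$, that queries $f$ at most $2^n$ times needs $\Omega(d(1+\min\{L,d/s\}))$ linear optimization calls on $\mC(d,n)$. For $s=O(1)$ and $L\leq d$ this is $\Omega(dL)$, which matches \eqref{eq:garber}. At $\epsilon=2^{-d}$ and large $d$, discarding the decomposition raises the cost from $d+1$ calls to $\Omega(d^2)$.
\item On $\mC(d,n)$ this tradeoff is attained for every $s$ above a universal constant. The algorithm stores all vertices at reduced precision.
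\item With unlimited memory and a known objective, $\Omega((d^*+1)\beta D^2/\alpha)$ calls are still needed on 2-level polytopes of suitable dimension, provided that $D\geq2$, $\beta D^2/\alpha\geq512$ and $\epsilon\leq\alpha/(32(d^*+1))$. In particular, no bound that is independent of $n$ and logarithmic in $1/\epsilon$ can scale with $\sqrt{\beta/\alpha}$.
\end{enumerate}
Table \ref{table:res} collects these bounds.

\begin{table}[t]\renewcommand{\arraystretch}{1.5}
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
reference & instances & memory & linear optimization calls\\ \hline
Garber \cite{garber26} & all of the form \eqref{eq:prob} & $O(1)$ real vectors & $O\big((d^*+1)\frac{\beta D^2}{\alpha}\log\frac{\beta D^2}{\epsilon}\big)$\\ \hline
Jaggi \cite{jaggi}, Lan \cite{lan} & simplex & unlimited & $\Omega(d^*)$\\ \hline
Theorem \ref{thm:memory} & $\mC(d,n)$ & $snL$ bits & $\Omega\big(d(1+\min\{L,d/s\})\big)$\\ \hline
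Theorem \ref{thm:upper} & $\mC(d,n)$ & $snL$ bits & $O\big(d(1+\min\{L,d/s\})\big)$\\ \hline
Theorem \ref{thm:unlimited} & 2-level & unlimited & $\Omega\big((d^*+1)\frac{\beta D^2}{\alpha}\big)$\\ \hline
\end{tabular}
\caption{Upper and lower bounds for small $\epsilon$, with $L=\log_2(1/\epsilon)$. The second row concerns methods that output a convex combination of oracle answers. The theorems give the parameter ranges for the last three rows.}\label{table:res}
\end{table}

Our model of memory is that of Woodworth and Srebro \cite{woodworth}. Marsden, Sharan, Sidford and Valiant \cite{marsden} proved the first tradeoff in this model, and stronger ones followed \cite{bzj,chenpeng,blanchard,menart,yu}. These works count subgradient or separation calls for nonsmooth problems. Our instances have condition number two, $O(L)$ gradients suffice for them, and the cost lies entirely in access to the constraints. A bound of the form $d\log(1/\epsilon)$ was recently obtained for memory-bounded linear regression \cite{openai}, improving on \cite{sharan}. There the learner receives a stream of random samples, while here the algorithm chooses its queries and can reread any vertex.

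We borrow several ideas. From \cite{marsden} we take the division of a run into phases, in each of which a random matrix must be relearned, and the use of robustly independent vectors to measure what is known about it. Fixing a small set of columns that answers many queries is the cell-sampling idea from data structures \cite{ptw,larsen}. Our algorithm is a form of iterative refinement \cite{moler}. The product of sparsity and condition number in Theorem \ref{thm:unlimited} has an analogue for orthogonal matching pursuit \cite{somani}. The main new ingredient is a well-conditioned objective that discloses the optimal convex weights one digit at a time, and only to an algorithm that has evaluated the previous convex combination.

Section \ref{sec:prelim} defines the model. Section \ref{sec:memory} proves the lower bound for bounded memory, Section \ref{sec:upper} gives the matching algorithm, and Section \ref{sec:unlimited} treats unlimited memory.

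\section{Technical Preliminaries}\label{sec:prelim}
All our polytopes have the form
\[
\mP(\V):=\{(\lam,\y)~|~\ones^\top\lam=1,\ \y=\V\lam,\ \lam\geq0\}
\]
for a matrix $\V$, where $\mI$ indexes the coordinates of $\lam$. This is a simplex whose $j$th vertex is $(\e_j,\V\e_j)$, so it is normalized and 2-level.

The class $\mC(d,n)$ consists of the pairs $(f,\mP(\V))$ in $\reals^n$ such that $\V$ has at most $d+1$ columns, $\|\V\|\leq\sqrt2$, $f$ is $1$-strongly convex and $2$-smooth, and $\|\nabla f(\x^*)\|\leq1$. Such an instance has $d^*\leq d$ and squared diameter at most $6$.

An algorithm knows $n$, $\mI$ and the numerical parameters, but not $\A$ or $\b$. It has two oracles.
\begin{itemize}
\item A \textit{linear call} specifies $\c\in\reals^n$ and $J\subseteq\mI$. It returns a vertex minimizing $\langle\c,\cdot\rangle$ over the face $\{\x\in\mP~|~\x(i)=0~\forall i\in J\}$, or reports that this face is empty. Ties go to the vertex of smallest index. This is the face-constrained oracle of \cite{garber26}.
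\item An \textit{objective call} specifies a proper closed convex function $h$. It returns $\x=\argmin(f+h)$, $f(\x)$ and $\nabla f(\x)$, and we say that it \textit{visits} $\x$. When $h$ is the indicator of a point, this is a gradient evaluation. Indicators of segments give exact line-search, and other choices give proximal and fully corrective steps.
\end{itemize}

An \textit{algorithm with $S$ bits of memory} has at most $2^S$ states, a fixed initial state, and a random seed that is independent of the instance and free to read. At each step, the state and the seed determine either an oracle call or a final output. After a call, the next state is a measurable function of the state, the seed and the exact answer. Computation is unrestricted, and queries need not be feasible.

We call an output $\x$ \textit{$\epsilon$-accurate} if $\|\x-\x^*\|^2\leq2\epsilon/\alpha$. By \eqref{eq:qg}, every feasible point with objective error at most $\epsilon$ is $\epsilon$-accurate. We use this weaker requirement because finitely many bits cannot in general describe an exactly feasible point.

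\begin{lemma}[locality of the oracles]\label{lem:local}
\begin{enumerate}
\item[(a)] Let $f,f'$ be differentiable strongly convex functions that agree outside a closed set $\mB$. If an objective call visits a point outside $\mB$ for one of them, then it has the same answer for both.
\item[(b)] If a linear call returns a vertex from a given subset of the vertices, then deleting all other vertices does not change its answer.
\end{enumerate}
\end{lemma}
\begin{proof}
A minimizer of $f+h$ outside $\mB$ is a local minimizer of $f'+h$, and hence its unique global minimizer. The functions $f,f'$ agree near this point. This and the symmetric argument give (a). Part (b) holds because ties are broken in a fixed order.
\end{proof}

We also need three standard estimates, which are proved in the appendix. For $r>0$ let $\Lambda_m(r):=(2r/\sqrt m)\mathbb{Z}^m$.

\begin{lemma}[volume estimates]\label{lem:volume}
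\begin{enumerate}
\item[(a)] Every point of $\reals^m$ is within distance $r$ of $\Lambda_m(r)$. For $\gamma\geq1$, a ball of radius $\gamma r$ contains at most $(5\gamma)^m$ points of $\Lambda_m(r)$.
\item[(b)] Let $\u$ be uniform on a sphere of radius $R$ in an affine subspace of dimension $\nu\geq2$. Then $\Pr[\|\u-\y\|\leq r]\leq(r/R)^{\nu-1}$ for every $\y$ and every $r>0$.
\item[(c)] Let $\a$ be uniform on $\{\pm1/\sqrt k\}^k$, and let $U\subset\reals^k$ be a subspace of dimension at most $k/2$. Then $\Pr[\dist(\a,U)<1/2]\leq e^{-k/50}$.
\end{enumerate}
\end{lemma}

\section{Lower Bound for Bounded Memory}\label{sec:memory}
The optimal solution of our instances is described by a vector $\z$, which fixes the convex weights, and by its image $\M\z$ under a hidden matrix. The vector $\z$ is a sum of random ``digits'' of geometrically decreasing size. The objective discloses digit $i+1$ only near the feasible point determined by the first $i$ digits. To get there, the algorithm has to multiply $\M$ by a fresh random vector. It must therefore remember $\M$ or reread a constant fraction of its columns. Remembering $p$ bits per entry of $\M$ will turn out to suffice for only $O(p)$ digits.

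\subsection{The hard instances and the lower bound}
Fix a smooth function $\chi:\reals\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Define the universal constants
\[
\Gamma:=9\left(4\|\chi''\|_\infty+6\|\chi'\|_\infty\right)\geq72,\qquad
\delta:=(160\Gamma)^{-2},\qquad c_0:=\delta^8/4.
\]
For $d,n,\epsilon$ as in \eqref{eq:range}, set
\[
k:=\left\lfloor\frac{d+1}2\right\rfloor,\qquad m:=n-2k,\qquad
N:=\left\lceil\frac{L}{4\log_2(1/\delta)}\right\rceil,\qquad r_i:=\frac{\delta^i}{\sqrt k}.
\]
Then $k\geq1000$, $m\geq2k$ and $n\leq2m$.

Let $\M\in\reals^{m\times k}$ be uniformly distributed among matrices with orthonormal columns. Independently, let $\a_1,\dots,\a_N$ be independent and uniform on $\{\pm1/\sqrt k\}^k$. The polytope is $\mP:=\mP([\M,-\M])$. Its vertices are $(\e_j,\mathbf0,\M\e_j)$ and $(\mathbf0,\e_j,-\M\e_j)$ for $j\in[k]$, and we say that these two vertices \textit{belong to column $j$}. Write
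\[
\bar\x:=\left(\tfrac1{2k}\ones,\tfrac1{2k}\ones,\mathbf0\right),\qquad
X(\z,\y):=\bar\x+\left(\tfrac12\z,-\tfrac12\z,\y\right).
\]
The point $X(\z,\M\z)$ is feasible whenever $\|\z\|_\infty\leq1/k$.

For $0\leq i\leq N$ let $\z_i:=\sum_{j=1}^ir_j\a_j$, so that $\|\z_i\|_\infty<1/k$. Let $\y_i$ be the point of $\Lambda_m(r_{i+1})$ nearest to $\M\z_i$, with a fixed rule for ties. Thus $\y_0=\mathbf0$ and
\begin{align}\label{eq:round}
\|\y_i-\M\z_i\|\leq r_{i+1}.
\end{align}
This rounding limits what the objective can reveal about $\M$. Let $\mB_i$ be the closed ball of radius $\Gamma r_{i+1}$ around $\x_i:=X(\z_i,\y_i)$. For $0\leq j<N$ put
\[
\g_j:=\tfrac32r_{j+1}(\a_{j+1},-\a_{j+1},\mathbf0),\qquad
\phi_j(\x):=\chi\left(\frac{\|\x-\x_j\|^2}{\Gamma^2r_{j+1}^2}\right)\langle\g_j,\x-\x_j\rangle.
\]
Finally, define
\[
f_i(\x):=\frac32\Big(\frac12\|\x-\bar\x\|^2-\sum_{j<i}\phi_j(\x)\Big),\qquad f:=f_N.
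\]
Note that $f_i$ is determined by $\a_1,\dots,\a_i$ and $\y_1,\dots,\y_{i-1}$.

\begin{lemma}[properties of the instances]\label{lem:instance}
For every value of $\M,\a_1,\dots,\a_N$:
\begin{enumerate}
\item[(a)] $\|\y_{i+1}-\y_i\|\leq3r_{i+1}$ for $i<N$, and $\mB_0\supset\dots\supset\mB_N$.
\item[(b)] Each $f_i$ is $1$-strongly convex and $2$-smooth, and $f=f_i$ outside $\mB_i$.
\item[(c)] $(f,\mP)\in\mC(d,n)$, and every $\epsilon$-accurate point lies in $\mB_N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\M^\top\M=\I$, Eq.~\eqref{eq:round} gives
\[
\|\y_{i+1}-\y_i\|\leq\|\x_{i+1}-\x_i\|\leq\sqrt{3/2}\,r_{i+1}+r_{i+1}+r_{i+2}\leq3r_{i+1}.
\]
The radius of $\mB_{i+1}$ is $\Gamma\delta r_{i+1}\leq r_{i+1}$. Hence
\begin{align}\label{eq:nested}
\forall\x\in\mB_{i+1}:\qquad\|\x-\x_i\|\leq4r_{i+1}<\Gamma r_{i+1}/2.
\end{align}
This proves (a).

The Hessian of $\u\mapsto\chi(\|\u\|^2)\langle\g,\u\rangle$ is
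\[
\langle\g,\u\rangle\left(4\chi''\u\u^\top+2\chi'\I\right)+2\chi'\left(\u\g^\top+\g\u^\top\right).
\]
It vanishes for $\|\u\|>1$, and so its norm is at most $\Gamma\|\g\|/9$. Rescaling and using $\|\g_j\|\leq3r_{j+1}$, we get $\|\nabla^2\phi_j\|\leq1/3$. Moreover, $\nabla^2\phi_j$ vanishes outside the shell $\Gamma r_{j+1}/2\leq\|\x-\x_j\|\leq\Gamma r_{j+1}$, and these shells are disjoint by \eqref{eq:nested}. Therefore $\I\preceq\nabla^2f_i\preceq2\I$. For $j\geq i$, the function $\phi_j$ vanishes outside $\mB_j\subseteq\mB_i$. This proves (b).

For (c), consider the feasible point $\x':=X(\z_N,\M\z_N)$. It is within $r_{N+1}$ of $\x_N$, so \eqref{eq:nested} gives $\nabla\phi_j(\x')=\g_j$ for all $j<N$. Thus
\[
\nabla f(\x')=\tfrac32(-\z_N,\z_N,\M\z_N).
\]
Since $\M^\top\M=\I$, this vector is orthogonal to every vertex, and hence $\x^*=\x'$. Its norm is at most $\frac32\sqrt{3/k}\leq1$. Also $\|[\M,-\M]\|=\sqrt2$, so the instance is in $\mC(d,n)$.

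The choice of $N$ gives $\delta^N\geq\delta\epsilon^{1/4}$. By \eqref{eq:range}, $r_{N+1}^2\geq\delta^4\sqrt\epsilon/k\geq2\epsilon$. Every $\epsilon$-accurate point is therefore within $2r_{N+1}$ of $\x_N$.
\end{proof}

\begin{theorem}\label{thm:memory}
Let $d,n,\epsilon$ satisfy \eqref{eq:range} and let $s\geq1$. Consider a randomized algorithm with $snL$ bits of memory. Suppose that on every instance in $\mC(d,n)$ it makes at most $2^n$ objective calls and at most $T$ linear calls, and outputs an $\epsilon$-accurate point with probability at least $2/3$. Then, for a universal constant $c>0$,
\[
T\geq c\,d\left(1+\min\left\{L,\frac ds\right\}\right).
\]
\end{theorem}

\begin{remark}
The theorem also holds for polytopes with $\mI=[n]$: translate $\y$ by $2\cdot\ones$ and add the constraints $\y\geq0$, which are never active. The polytope stays normalized but is no longer 2-level. The theorem does not cover polytopes whose vertices are binary in every coordinate. If such a polytope has bounded diameter, then given one vertex, any other takes only $O(\log n)$ bits to store.
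\end{remark}

\subsection{Proof of Theorem \ref{thm:memory}}
We divide the run into phases according to the smallest ball visited so far. Lemma \ref{lem:list} shows that if a phase reads only a given set of columns, then the center of the ball it reaches lies in a short list, which depends on the other columns only through the information available at the start of the phase. Lemma \ref{lem:phase} deduces that a phase is unlikely to read few columns. We then sum over phases.

Append to the algorithm one objective call that visits its output. It now makes at most $2^n+1$ objective calls. Let $\tau_0$ be its first step. For $1\leq i\leq N$, let $\tau_i$ be the first step at which an objective call visits $\mB_i$, with $\tau_i=\infty$ if there is none. By Lemma \ref{lem:instance}, $\tau_0\leq\dots\leq\tau_N$, and an $\epsilon$-accurate output implies $\tau_N<\infty$.

By Lemmas \ref{lem:local}(a) and \ref{lem:instance}(b), replacing $f$ with $f_i$ changes neither $\tau_i$ nor the steps before it. Hence, for a fixed seed,
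\begin{align}\label{eq:causal}
\text{$\tau_i$ and the run before step $\tau_i$ are determined by $\M,\a_1,\dots,\a_i$.}
\end{align}

For $0\leq i<i+p\leq N$, \textit{phase $(i,p)$} consists of the steps $t$ with $\tau_i\leq t<\tau_{i+p}$. The phase is \textit{cheap} if $\tau_{i+p}<\infty$ and it contains at most $k/1000$ linear calls.

For $Q\subseteq[k]$, let $E_Q$ be the event that $\tau_{i+p}<\infty$ and every vertex returned in this phase belongs to a column in $Q$. Let $\M_Q$ denote these columns of $\M$, and write $\theta:=(\a_{i+1},\dots,\a_{i+p})$ for the digits of the phase. By \eqref{eq:causal}, once the seed and $\a_1,\dots,\a_i$ are fixed, $E_Q$ is determined by $(\M,\theta)$.

\begin{lemma}[short lists]\label{lem:list}
Fix a phase $(i,p)$, a set $Q$, the seed, and $\a_1,\dots,\a_i$. There are a set $\mW$, a map $\M\mapsto w(\M)\in\mW$, and sets $\mY(w,\theta,\M_Q)\subset\reals^m$ such that
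\[
|\mW|\leq2^{3smL},\qquad|\mY(w,\theta,\M_Q)|\leq\big((2^n+1)(5\Gamma)^m\big)^p,
\]
and $E_Q$ implies $\y_{i+p}\in\mY(w(\M),\theta,\M_Q)$. If $i=0$, one can take $|\mW|=1$.
\end{lemma}
\begin{proof}
Let $w(\M):=(\sigma,\y_1,\dots,\y_i)$, where $\sigma$ is the state at the start of step $\tau_i$, or the initial state if $\tau_i=\infty$. By \eqref{eq:causal} this does not depend on $\theta$. For $i=0$ it is constant.

By Lemmas \ref{lem:instance}(a) and \ref{lem:volume}(a), each value of $\y_j$ leaves at most $(15/\delta)^m$ possibilities for $\y_{j+1}$. So $w$ takes at most $2^{snL}(15/\delta)^{mN}$ values. Since $\epsilon\leq\delta^8$, we have $N\leq L/(2\log_2(1/\delta))$. Together with $15/\delta\leq\delta^{-2}$ and $n\leq2m$, this gives $|\mW|\leq2^{2smL+mL}\leq2^{3smL}$.

We now generate candidates for $\y_{i+1},\dots,\y_{i+p}$ in order. Given $\theta$ and candidate values of $\y_1,\dots,\y_{j-1}$, form the function $f_j$, and discard the candidate if $f_j$ is not strongly convex. Simulate the algorithm from state $\sigma$. Answer objective calls using $f_j$, and answer linear calls using only the vertices that belong to columns in $Q$. Stop if a nonempty queried face contains no such vertex. For each of the first $2^n+1$ visited points $(\lam,\y)$, take as candidates for $\y_j$ all points of $\Lambda_m(r_{j+1})$ within distance $\Gamma r_{j+1}$ of $\y$.

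By Lemma \ref{lem:volume}(a), each candidate sequence has at most $(2^n+1)(5\Gamma)^m$ extensions. The procedure uses only $w$, $\theta$ and $\M_Q$. Let $\mY$ be the resulting set of candidates for $\y_{i+p}$.

Suppose that $E_Q$ holds and that the simulation is given the true $\y_1,\dots,\y_{j-1}$. By both parts of Lemma \ref{lem:local}, it reproduces the true steps $t$ with $\tau_i\leq t<\tau_j$. It then makes the same call as step $\tau_j$. This call visits $\mB_j$ under $f$, so by Lemma \ref{lem:local}(a) it also visits $\mB_j$ under $f_j$. Thus the true $\y_j$ is a candidate, and the claim follows by induction on $j$.
\end{proof}

\begin{lemma}[cheap phases are unlikely]\label{lem:phase}
If $i=0$ or $p\geq30sL/k$, then phase $(i,p)$ is cheap with probability at most $1/10$.
\end{lemma}
\begin{proof}
Condition on the seed and on $\a_1,\dots,\a_i$. Fix $Q\subseteq[k]$ with $|Q|=\lfloor k/1000\rfloor$. Call $\M$ \textit{exceptional} if $\Pr_\theta[E_Q~|~\M]>e^{-k/50}$. We claim that
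\begin{align}\label{eq:exceptional}
\Pr[\M\text{ is exceptional}]\leq e^{-k/50}.
\end{align}

Let $q:=\lfloor k/4\rfloor\geq k/5$. For a tuple $(\theta^1,\dots,\theta^q)$ of values of $\theta$, let $\z^l$ be the value of $\z_{i+p}$ under $\theta^l$, and define
\[
U_0:=\spn\big(\{\e_j\}_{j\in Q}\cup\{\z_i\}\big),\qquad U_l:=U_{l-1}+\spn\{\z^l\}.
\]
All these subspaces have dimension at most $k/2$. Call the tuple \textit{separated} if $\dist(\z^l,U_{l-1})\geq r_{i+1}/4$ for all $l\in[q]$. This property does not involve $\M$.

Suppose that $\M$ is exceptional. By Lemma \ref{lem:volume}(c), we can choose $\theta^1,\dots,\theta^q$ one after another so that $E_Q$ holds for $(\M,\theta^l)$ and the first digit of $\theta^l$ is at distance at least $1/2$ from $U_{l-1}$. Since $\z_i\in U_{l-1}$,
\[
\dist(\z^l,U_{l-1})\geq r_{i+1}\left(\frac12-\frac\delta{1-\delta}\right)\geq\frac{r_{i+1}}4.
\]
By Lemma \ref{lem:list} and \eqref{eq:round}, there are therefore an element $w\in\mW$, a separated tuple, and points $\y^l\in\mY(w,\theta^l,\M_Q)$ such that
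\begin{align}\label{eq:predict}
\|\M\z^l-\y^l\|\leq r_{i+p+1}\qquad\forall l\in[q].
\end{align}
The same $w$ serves all $q$ indices, because $w(\M)$ does not depend on $\theta$.

We bound the probability that such a choice exists. Condition on the restriction of $\M$ to $U_0$. This fixes $\M_Q$, and hence all the lists. Fix $w$, a separated tuple, and points $\y^l$ from the corresponding lists.

Given the restriction of $\M$ to $U_{l-1}$, the image of a unit vector orthogonal to $U_{l-1}$ is uniform on the unit sphere of $(\M U_{l-1})^\perp$. Thus $\M\z^l$ is uniform on a sphere of radius at least $r_{i+1}/4$, in an affine subspace of dimension at least $m-k/2\geq m/2+1$. The same restriction determines the first $l-1$ inequalities in \eqref{eq:predict}. By Lemma \ref{lem:volume}(b), the $l$th holds with conditional probability at most $(4\delta^p)^{m/2}\leq(4\delta)^{pm/2}$. Hence \eqref{eq:predict} has probability at most $(4\delta)^{pqm/2}$.

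There are $2^{kp}$ values of $\theta$, and $2^k(2^n+1)\leq8^m$. A union bound gives
\begin{align*}
\Pr[\M\text{ is exceptional}]
&\leq|\mW|\left(2^k(2^n+1)(5\Gamma)^m(4\delta)^{m/2}\right)^{pq}\\
&\leq|\mW|\big(80\Gamma\sqrt\delta\big)^{mpq}=|\mW|\,2^{-mpq}.
\end{align*}
Either hypothesis of the lemma gives $|\mW|\leq2^{mpq/2}$, and \eqref{eq:exceptional} follows.

Consequently $\Pr[E_Q]\leq2e^{-k/50}$. A cheap phase implies $E_Q$ for some $Q$ of size $\lfloor k/1000\rfloor$. The number of such sets is at most $(1000e)^{k/1000}\leq e^{k/100}$. So the phase is cheap with probability at most $2e^{-k/100}\leq1/10$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:memory}]
Let $p:=\lceil30sL/k\rceil$ and $H:=\lfloor N/p\rfloor$. The $H$ phases $(0,p),(p,p),\dots,((H-1)p,p)$ are disjoint. By Lemma \ref{lem:phase} and Markov's inequality, the probability that more than half of them are cheap is at most $1/5$. Phase $(0,1)$ is cheap with probability at most $1/10$, and $\tau_N<\infty$ with probability at least $2/3$.

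Hence there is a run in which $\tau_N<\infty$, phase $(0,1)$ is not cheap, and at least $H/2$ of the disjoint phases are not cheap. This run shows that
\[
T\geq\frac k{1000}\max\left\{1,\frac H2\right\}\geq\frac k{4000}\left(1+\frac Np\right).
\]
Since $p\leq31\max\{1,sL/k\}$, we have
\[
\frac Np\geq\frac{\min\{L,k/s\}}{124\log_2(1/\delta)}.
\]
The theorem follows because $k\geq d/2$.
\end{proof}

\section{A Matching Algorithm}\label{sec:upper}
The bound \eqref{eq:garber} is proved in exact arithmetic. In this section we match Theorem \ref{thm:memory} in the bit model, for all memory sizes above a constant number of vectors.

For an instance in $\mC(d,n)$, let $\B$ be the matrix whose columns are the vertices, so that $\|\B\|\leq2$. The problem is to minimize $F(\lam):=f(\B\lam)$ over the unit simplex. Let $\Pi$ be the projection onto this simplex, which requires no oracle call. Setting all weights but one to zero defines a face that is a single vertex. Thus a \textit{pass} of at most $d+1$ linear calls reads the columns of $\B$ one at a time, and can multiply $\B$ or $\B^\top$ by a stored vector.

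Algorithm \ref{alg:refine} stores $\B$ with $O(p)$ bits per entry. It uses this copy only for displacements from an anchor point, and it gains $p$ bits of accuracy for every two passes.

\begin{algorithm}[H]
\caption{Projected Gradient with a Low-Precision Decomposition}\label{alg:refine}
\begin{algorithmic}
\STATE input: an integer $p$ with $1\leq p\leq\lceil L\rceil$
\STATE $\widetilde\B\gets$ a rounding of $\B$ with $\|\widetilde\B-\B\|\leq\eta:=2^{-p}/50$ \COMMENT{one pass}
\STATE $\lam\gets\e_1$
\FOR{epoch $=1,\dots,\lceil L/p\rceil$}
\STATE $\lam_0\gets\lam$, \ $\x_0\gets\B\lam_0$, \ $\g_0\gets\nabla f(\x_0)$, \ $\u_0\gets\B^\top\g_0$ \COMMENT{two passes}
\FOR{$j=1,\dots,14p$}
\STATE $\widetilde\x\gets\x_0+\widetilde\B(\lam-\lam_0)$, \ $\u\gets\u_0+\widetilde\B^\top(\nabla f(\widetilde\x)-\g_0)$
\STATE $\lam\gets\Pi(\lam-\u/8)$
\ENDFOR
\ENDFOR
\RETURN $\B\lam$ \COMMENT{one pass}
\end{algorithmic}
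\end{algorithm}

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ with the following property. Let $d,n,\epsilon$ satisfy \eqref{eq:range} and let $s\geq C$. There is a randomized algorithm with $snL$ bits of memory that outputs an $\epsilon$-accurate point with probability at least $2/3$ on every instance in $\mC(d,n)$. It uses at most $CL$ gradient evaluations and at most $Cd(1+\min\{L,d/s\})$ linear calls.
\end{theorem}
\begin{proof}
We first specify the rounding. To form $\widetilde\B$, round each entry of $\B$ independently and without bias to an adjacent multiple of $\eta/(C'\sqrt n)$. A matrix with at most $n$ rows and columns, whose entries are independent, centered and bounded by $\zeta$, has norm $O(\zeta\sqrt n)$ with probability at least $2/3$ \cite[Theorem 4.4.5]{vershynin}. So for a large universal $C'$ we have $\|\widetilde\B-\B\|\leq\eta$ with this probability, and we assume this event from now on. Each rounded column is a lattice point of norm at most $3$. By Lemma \ref{lem:volume}(a), it takes $O(np)$ bits.

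Apart from $\widetilde\B$ and counters, the algorithm stores $O(1)$ vectors. They have norm $O(1)$, because $\|\nabla f(\x^*)\|\leq1$. Round each of them to within $\epsilon/(C''d)$ whenever it is written. By Lemma \ref{lem:volume}(a) and \eqref{eq:range}, each takes $O(nL)$ bits. All operations are $O(1)$-Lipschitz, and a pass accumulates at most $d+1$ rounding errors. For a large universal $C''$, rounding therefore perturbs each update of $\lam$, and the output, by at most $\epsilon$. The total memory is at most $C_1n(L+dp)$ bits for a universal $C_1$.

We turn to convergence. In exact arithmetic, an inner step satisfies
\[
\u-\nabla F(\lam)=(\widetilde\B-\B)^\top\big(\nabla f(\widetilde\x)-\g_0\big)+\B^\top\big(\nabla f(\widetilde\x)-\nabla f(\B\lam)\big).
\]
Since $f$ is $2$-smooth and $\|\widetilde\B\|\leq3$, this vector has norm at most $10\eta\|\lam-\lam_0\|$. The function $F$ is $1$-strongly convex and $8$-smooth. Hence $\lam\mapsto\Pi(\lam-\nabla F(\lam)/8)$ is $(7/8)$-Lipschitz, and it fixes the minimizer $\lam^*$. Let $\rho_j$ be the distance from $\lam$ to $\lam^*$ after $j$ steps of an epoch. Then
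\[
\rho_{j+1}\leq\tfrac78\rho_j+\tfrac54\eta(\rho_j+\rho_0)+\epsilon\leq0.9\rho_j+\tfrac54\eta\rho_0+\epsilon.
\]
Since $0.9^{14}\leq1/4$, this gives
\[
\rho_{14p}\leq(4^{-p}+12.5\eta)\rho_0+10\epsilon\leq2^{-p}\rho_0+10\epsilon.
\]
After the last epoch, $\|\lam-\lam^*\|\leq\sqrt2\epsilon+20\epsilon$. The output is thus within $45\epsilon\leq\sqrt{2\epsilon}$ of $\x^*$. The number of gradient evaluations is $O(L)$.

It remains to choose $p$. For $s\geq2C_1$ take $p:=\min\{\lceil L\rceil,\lfloor sL/(2C_1d)\rfloor\}$. If $p\geq1$, the memory bound holds and the number of passes is $O(1+L/p)=O(1+\min\{L,d/s\})$.

If $p=0$, then $L<2C_1d/s$. In this case we omit $\widetilde\B$ and run $6\lceil L\rceil$ epochs of one step each, with $\u=\u_0$. Each step contracts the distance to $\lam^*$ by $7/8$, up to an additive $\epsilon$, so we reach the same accuracy. This takes $O(nL)$ bits and $O(L)=O(\min\{L,d/s\})$ passes.
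\end{proof}

\section{Lower Bound for Unlimited Memory}\label{sec:unlimited}
We now show that no amount of memory removes the factor $(d^*+1)\beta D^2/\alpha$. We hide each vertex of the optimal face among $\Theta(\beta D^2/\alpha)$ decoys. A hidden vertex is the midpoint of two points, each of which is distributed like a decoy. A linear objective that selects the midpoint would also select one of the two endpoints. This makes the hidden vertex at most twice as easy to find as a decoy.

\begin{theorem}\label{thm:unlimited}
Let $d\geq0$ be an integer, and suppose that $0<\alpha\leq\beta$, $D\geq2$, $\beta D^2/\alpha\geq512$ and $0<\epsilon\leq\alpha/(32(d+1))$. There are a dimension $n\leq(d+1)\beta D^2/(4\alpha)$ and an $\alpha$-strongly convex, $\beta$-smooth quadratic $f$ on $\reals^n$ for which the following holds. Consider a randomized algorithm with unlimited memory that knows $f$. Suppose that on every $\mP(\V)\subset\reals^n$ with diameter at most $D$ and $d^*=d$, it makes at most $T$ linear calls and outputs an $\epsilon$-accurate point with probability at least $2/3$. Then
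\[
T\geq\frac{(d+1)\beta D^2}{288\,\alpha}.
\]
\end{theorem}
\begin{proof}
Set $k:=d+1$, $\ell:=\lfloor\beta D^2/(64\alpha)\rfloor\geq8$, $q:=8\ell$ and $R^2:=D^2/8$. Then $q\leq\beta R^2/\alpha$. Let $n:=2kq$ and
\[
f(\lam,\y):=\frac\alpha2\|\lam\|^2+\frac\beta2\|\y\|^2,\qquad\lam,\y\in\reals^{kq}.
\]

The matrix $\V$ is block diagonal, with independent $q\times q$ blocks $\V_1,\dots,\V_k$. To form block $b$, let $\G:=R^2(\I+\ones\ones^\top)$ and $\W:=\mathbf{O}\G^{1/2}$, where $\mathbf{O}$ is a uniformly random orthogonal matrix. The columns $\w_1,\dots,\w_q$ of $\W$ have Gram matrix $\G$. Choose $j_b\in[q]$ uniformly and independently. Obtain $\V_b$ from $\W$ by replacing column $j_b$ with
\[
\w^*:=\frac1q\sum_{j\neq j_b}\w_j.
\]
We call the corresponding vertex \textit{hidden}. For $j\neq j_b$ we have $\langle\w^*,\w_j\rangle=R^2=\langle\w_{j_b},\w_j\rangle$. So $\w^*$ is the orthogonal projection of $\w_{j_b}$ onto the span of the other columns, and $\|\w^*\|^2=R^2(1-1/q)$.

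We first check the parameters of $\mP(\V)$. The columns of $\V$ have squared norm at most $2R^2$ and nonnegative inner products. The squared diameter is thus at most $2+4R^2\leq D^2$. If block $b$ has weights $\lam_b$ of total mass $\mu_b$, its contribution to $2f$ is
\[
\beta R^2\mu_b^2+(\alpha+\beta R^2)\sum_{j\neq j_b}\lam_b(j)^2-\Big(\frac{\beta R^2}q-\alpha\Big)\lam_b(j_b)^2.
\]
Since $\beta R^2/q\geq\alpha$, this is at least $(\alpha+\beta R^2(1-1/q))\mu_b^2$, with equality exactly when all the mass is on $j_b$. Hence $\x^*$ is the average of the $k$ hidden vertices, and $d^*=d$.

Next we modify the algorithm. On every polytope, stop it with an arbitrary output if it attempts more than $T$ linear calls. Then add $k$ calls that retrieve, in each block, a vertex with the largest weight in the output. A block in which this vertex is not the hidden one contributes at least $1/(2k^2)$ to the squared distance from $\x^*$. An $\epsilon$-accurate output has squared distance at most $1/(16k)$. So on success, at least $7k/8$ hidden vertices are returned within $T+k$ calls.

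Let $E_b$ be the event that the hidden vertex of block $b$ is among the first $\ell$ answers that lie in block $b$. We claim that
\begin{align}\label{eq:hidden}
\Pr[E_b]\leq2\ell/q=1/4.
\end{align}
Let $\W^+:=\W$, and let $\W^-$ be $\W$ with column $j_b$ replaced by $2\w^*-\w_{j_b}$. Then $\W^-=\mathbf{O}\mathbf{H}\G^{1/2}$, where $\mathbf{H}$ is the reflection that fixes all columns of $\G^{1/2}$ except column $j_b$. Given $j_b$, the matrix $\mathbf{O}\mathbf{H}$ is again uniformly distributed. So each of $\W^+$ and $\W^-$ is independent of $j_b$.

Run the algorithm with $\W^\pm$ in place of $\V_b$, keeping the seed and the other blocks. Let $E_b^\pm$ be the event that index $j_b$ is among the first $\ell$ answers in block $b$ of this run. The run is independent of $j_b$, and therefore $\Pr[E_b^\pm]\leq\ell/q$.

The true run and the two modified runs coincide until one of them first returns vertex $j_b$ of block $b$. At that call a modified run returns it. Indeed, if the true run returns it, then one of the two modified vertices has no larger linear cost, because the hidden vertex is their midpoint. That vertex has the same index and lies in the queried face, so it is returned in its own run. On $E_b$, this call is preceded by fewer than $\ell$ answers in block $b$. Thus $E_b\subseteq E_b^+\cup E_b^-$, which proves \eqref{eq:hidden}.

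By \eqref{eq:hidden} and Markov's inequality, with probability at least $1/2$ fewer than $k/2$ of the events $E_b$ occur. Some successful run has this property. In that run, at least $3k/8$ blocks have their hidden vertex returned although $E_b$ fails, and each of them receives more than $\ell$ answers. Hence $T+k\geq3k\ell/8$. Since $\ell\geq8$, we get $T\geq k\ell/4$ and $\ell\geq\beta D^2/(72\alpha)$, which completes the proof.
\end{proof}

\begin{remark}
Let $K:=(d^*+1)\beta D^2/\alpha$. At $\epsilon=\alpha/(32(d^*+1))$ the bound \eqref{eq:garber} is $O(K\log K)$, so Theorem \ref{thm:unlimited} matches it up to a factor $O(\log K)$.

Theorems \ref{thm:memory} and \ref{thm:unlimited} do not give the product $K\log(1/\epsilon)$ when $\beta D^2/\alpha$ is unbounded, and this product is not a lower bound for all parameters. If $d^*=0$, the standard conditional gradient method reaches objective error below $\alpha/8$ in $O(\beta D^2/\alpha)$ steps \cite{jaggi}. By \eqref{eq:qg}, the iterate is then at distance less than $1/2$ from the vertex $\x^*$. Thresholding at $1/2$ identifies the zero coordinates of $\x^*$ in $\mI$, and one more linear call returns $\x^*$. Whether algorithms that store $O(1)$ vectors must pay the full product when both $d^*$ and $\beta D^2/\alpha$ are large remains open.
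\end{remark}

\appendix
\section{Proof of Lemma \ref{lem:volume}}
\begin{proof}
(a) The cubes of side $2r/\sqrt m$ centered at the lattice points tile $\reals^m$, and each has circumradius $r$. Those centered in a ball of radius $\gamma r$ lie in the concentric ball of radius $2\gamma r$. The unit ball has volume at most $(2\pi e/m)^{m/2}$. Comparing volumes bounds the number of such cubes by $(\sqrt{2\pi e}\,\gamma)^m\leq(5\gamma)^m$.

(b) Projecting $\y$ onto the affine subspace can only increase the probability, so assume that it lies there. The part of the sphere within distance $r$ of $\y$ lies on the boundary of the intersection of two balls, of radii $R$ and $r$. Surface area is monotone under inclusion of convex bodies. Hence this part has at most the area of a sphere of radius $r$, which is an $(r/R)^{\nu-1}$ fraction of the total.

(c) Let $\mathbf{P}$ be the orthogonal projection onto $U$, let $\u:=\sqrt k\,\a$, and let $\g$ be an independent standard Gaussian vector. Using $\cosh t\leq e^{t^2/2}$,
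\[
\E\,e^{\|\mathbf{P}\u\|^2/6}=\E\,e^{\langle\mathbf{P}\g,\u\rangle/\sqrt3}\leq\E\,e^{\|\mathbf{P}\g\|^2/6}=(3/2)^{\dim(U)/2}\leq(3/2)^{k/4}.
\]
The event $\dist(\a,U)<1/2$ is the event $\|\mathbf{P}\u\|^2>3k/4$. By Markov's inequality, its probability is at most $e^{-k/8}(3/2)^{k/4}\leq e^{-k/50}$.
\end{proof}

\end{document}
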